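\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\newtheoremstyle{thm-sf}{}{}{\itshape}{}{\sffamily\bfseries}{.}{ }{}
\theoremstyle{thm-sf}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Debiasing Samples from Thompson Sampling Using Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Gao and Xiong \cite{cgx} proposed to correct the sample averages of a bandit experiment by rerunning the bandit algorithm on bootstrap rewards. Their main theorem concerns two Gaussian arms under Explore-Then-Commit (ETC), and compares only the logarithms of the real and bootstrap biases. We analyze the procedure under Gaussian Thompson sampling, a case they left open, for any number of subgaussian arms with distinct means. For every suboptimal arm we find the leading term of the bias and prove that the ratio of the two biases \emph{themselves} converges to one in mean square. The procedure therefore removes the leading term. The bias of the optimal arm decays polynomially, and we identify its exponent whenever it is less than two. For ETC, we extend the logarithmic guarantee to many arms and non-Gaussian rewards, and show that it does not imply bias reduction.
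\end{abstract}

\section{Introduction}

A bandit algorithm decides how often to sample an arm by looking at the rewards that the arm has produced. The resulting sample averages are biased \cite{nie,shin-sign,shin-bias}, which matters whenever the data are later used to evaluate the arms. Chen, Gao and Xiong \cite{cgx} introduced a general remedy: fit a reward distribution to each arm, simulate the same algorithm on the fitted distributions, and subtract the bias seen in the simulation. Their main theorem states that, under ETC with two Gaussian arms, the ratio of the logarithms of the bootstrap and real biases tends to one. They asked for an analysis of fully adaptive algorithms such as UCB and Thompson sampling (TS).

\textbf{Motivating Example.} Suppose that the real bias is $-e^{-m}$ and that the bootstrap estimates it by $-e^{-m+\sqrt m}$. The ratio of the logarithms tends to one, yet subtracting the estimate makes the bias far larger. Proposition~\ref{prop:overshoot} shows that such overcorrection does occur under ETC. A proof that the procedure helps must therefore control the ratio of the biases, and must do so in expectation. The question is most pressing for the inferior arms under TS, whose bias turns out to decay only like $1/\log T$ in the horizon $T$.

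\textbf{Our Contribution.} We study the procedure of \cite{cgx} without modifying it. We allow any fixed number of subgaussian arms with distinct means, and either the multiplier bootstrap or Efron's bootstrap. The variance $v$ assumed by TS is arbitrary.

\textbf{Informal Result}: under TS, a suboptimal arm with variance $\sigma^2$ and gap $\Delta$ has bias asymptotic to $-\sigma^2\Delta/(v\log T)$. The bootstrap bias divided by the real bias converges to one in mean square. If $v$ is at least half the variance proxy of the best arm, the corrected estimator has bias at most $(\log T)^{-3/2+o(1)}$.

This is Theorem~\ref{thm:sub}, our main result. Theorem~\ref{thm:opt} treats the optimal arm, whose bias decays polynomially with an exponent that depends on the lower tail of its rewards. Under the conditions stated there, Efron's bootstrap recovers the exponent, while the multiplier bootstrap can miss it. Theorem~\ref{thm:etc} returns to ETC and extends the main theorem of \cite{cgx} to many arms and general rewards.

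\textbf{Related Work.} The sign of the bias is studied in \cite{nie,shin-sign}, and general bounds on its size are given in \cite{shin-bias}. Propensity weighting \cite{hadad} is another way to correct it for randomized algorithms.

After \cite{cgx}, the closest work is that of Wang, Chen and Lu \cite{wcl}; see also \cite{chenlu}. They obtain the leading term of the bias for stable index algorithms, including UCB1, and suggest a correction based on their formula. For a unique optimal arm, their general formula says only that the bias is of smaller order. Their framework excludes TS, which they list as an open problem. For $v=1$, our constant for the suboptimal arms agrees with theirs for UCB1.

For TS, Fan and Glynn \cite{fg-typical} and Han \cite{han} prove limit theorems for the pull counts, and \cite{han} obtains the limit laws of the standardized sample means. With distinct means these laws are centered normal, so they do not determine the bias. Fan and Glynn \cite{fg-fragility} showed that rare neglect of the best arm gives the regret a polynomial tail, and computed the tail exponent for misspecified UCB. Our exponent $\gamma$ comes from the same mechanism.

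Several of our tools are borrowed. Expanding the bias at a boundary crossing, and correcting it by a plug-in estimate, are classical in sequential analysis \cite{cox,siegmund,whitehead}. Lemma~\ref{lem:low} adapts an argument of Agrawal and Goyal \cite{ag}, and the monotonicity argument for two arms follows \cite{nie,shin-sign}. Estimating a rate function through the empirical moment generating function is also a known idea; see \cite{duffy}. The main new ingredient is the covariance bound of Lemma~\ref{lem:cov}.

\textbf{Notations.} There are $K\ge2$ arms and $T$ rounds. A star marks the bootstrap world. We write $\E[Y;\cA]=\E[Y\1_{\cA}]$ and $\|Y\|_q=(\E|Y|^q)^{1/q}$. The standard normal density, distribution function and upper tail are $\phi$, $\Phi$ and $\bar\Phi$.

\section{Problem Formulation}

The $i$-th pull of arm $k$ yields $X_{k,i}\sim P_k$, and all rewards are independent. We call $(X_{k,i})_{i\ge1}$ the \emph{table} of arm $k$. We assume throughout that $P=(P_1,\dots,P_K)$ has means $\mu_1>\dots>\mu_K$ and variances $\sigma_k^2>0$. We also assume that each arm is subgaussian: for some variance proxy $a^2$, we have $\E e^{\lambda(X_{k,1}-\mu_k)}\le e^{a^2\lambda^2/2}$ for all $\lambda\in\R$. Put
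\[
\Delta_k=\mu_1-\mu_k,\qquad \bar X_{k,n}=\frac1n\sum_{i=1}^nX_{k,i},\qquad M_{k,n}=n(\bar X_{k,n}-\mu_k).
\]
Let $a_t$ be the arm pulled in round $t$, and $N_k(t)$ the number of pulls of arm $k$ in the first $t$ rounds. At time $T$, arm $k$ has sample mean $\hat\mu_k$ and sample variance $\hat\sigma_k^2$, with divisor $N_k(T)$. Its bias is
\[
b_k=b_k(P)=\E_P[\hat\mu_k]-\mu_k .
\]
We consider two algorithms, with ties broken by a fixed rule.
\begin{itemize}
\item TS, with a flat prior and a Gaussian likelihood of variance $v>0$. Each arm is pulled once. In each round $t>K$, the algorithm pulls the arm that maximizes
\[
\theta_k(t)=\bar X_{k,N_k(t-1)}+\sqrt{v/N_k(t-1)}\;Z_{k,t}.
\]
The \emph{seeds} $Z_{k,t}$ are i.i.d.\ $N(0,1)$ and independent of the tables.
\item ETC, with $T>mK$. After $m$ pulls of each arm, all remaining rounds go to the arm that maximizes $\bar X_{k,m}$.
\end{itemize}

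\subsection{Bootstrap Distributions}

The Gaussian multiplier bootstrap (MB) takes $P_k^*=N(\hat\mu_k,\hat\sigma_k^2)$. Efron's bootstrap (EB) takes $P_k^*$ to be the empirical distribution of the rewards observed from arm $k$. We write $P^\circ$ for the population version of $P^*$. Thus $P_k^\circ=N(\mu_k,\sigma_k^2)$ under MB, and $P^\circ=P$ under EB.

\subsection{Use Bootstrap for Debiasing}

Algorithm 1 of \cite{cgx} simulates $B$ experiments with rewards from $P^*$, keeping the algorithm and the horizon. If their sample averages are $\hat\mu^*_{1,k},\dots,\hat\mu^*_{B,k}$, it returns
\[
\tilde\mu_k=2\hat\mu_k-\frac1B\sum_{i=1}^B\hat\mu^*_{i,k}.
\]
The bias in the bootstrap world is the random variable $b_k^*=b_k(P^*)$. Conditioning on the real data gives, for every $B\ge1$,
\begin{equation}\label{eq:residual}
\E[\tilde\mu_k]-\mu_k=b_k-\E[b_k^*].
\end{equation}

\section{Theoretical Results for Thompson Sampling}

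The chance that TS neglects the best arm is governed by
\[
s^2(P)=\sup_{\lambda>0}\frac{2}{\lambda^2}\log\E\, e^{\lambda(\mu_2-X_{1,1})},\qquad \gamma(P)=\frac{v}{s^2(P)}\in(0,\infty].
\]
We write $\gamma=\gamma(P)$ and $\gamma^\circ=\gamma(P^\circ)$. If arm one is Gaussian then $s^2(P)=\sigma_1^2$. Hence $\gamma^\circ=v/\sigma_1^2$ under MB, while $\gamma^\circ=\gamma$ under EB. Both exponents are at least $v/a^2$ if arm one has variance proxy $a^2$. Also, $\gamma<\infty$ exactly when $\PR(X_{1,1}<\mu_2)>0$.

We start from the representation
\begin{equation}\label{eq:repr}
b_k=-\sum_{n=1}^{T-1}\frac{\E[M_{k,n};\,N_k(T)>n]}{n(n+1)},
\end{equation}
which is derived in Appendix~\ref{app:cov}. Although $M_{k,n}$ has size $\sqrt n$, its covariance with an event defined by the actions is much smaller.

\begin{lemma}\label{lem:cov}
Fix $\beta\in(0,\gamma)$ with $\beta\le2$. There is a constant $C$ such that the following holds under TS for all large $H$, every arm $k$, and all $1\le n,x\le H$. If $\cA$ is an event determined by $a_1,\dots,a_H$ on which $H-N_1(H)\ge x$, then
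\[
\big|\E[M_{k,n};\cA]\big|\le C(\log H)^8x^{-\beta}.
\]
\end{lemma}

The proof resamples the rewards of arm $k$ in dyadic blocks. A block of length $d$ contributes about $\sqrt d$ to $M_{k,n}$, but resampling it changes the action sequence with probability only about $1/\sqrt d$.

\subsection{Suboptimal Arms}

We begin with the bias in the real world.

\begin{proposition}\label{prop:sub}
Under TS, for $k\ge2$ and $0<\kappa<\min\{1/2,\gamma\}$,
\[
b_k=-\frac{\sigma_k^2\Delta_k}{v\log T}+O\big((\log T)^{-1-\kappa}\big).
\]
\end{proposition}

Two features of this formula are worth noting.
\begin{itemize}
\item The leading term involves only means and variances, which both bootstraps reproduce.
\item No lower bound on $v$ is needed. The formula holds even when TS explores so little that its expected regret is polynomial in $T$.
\end{itemize}

The proof, in Appendix~\ref{app:sub}, shows that arm $k$ typically stops being sampled when $\sqrt n(\mu_1-\bar X_{k,n})$ is close to $\sqrt{2v\log T}$. Wald's identities then give the leading term. The arm can also be oversampled while the best arm is neglected early in the experiment. For small $\gamma$, the probability of this event is too large to ignore, and we use Lemma~\ref{lem:cov} to bound its contribution. The expansion is locally uniform in $P$, which leads to our main result.

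\begin{theorem}\label{thm:sub}
Consider TS with either MB or EB. For every $k\ge2$ and $0<\kappa<\min\{1/2,\gamma,\gamma^\circ\}$,
\[
\left\|\frac{b_k^*}{b_k}-1\right\|_2=O\big((\log T)^{-\kappa}\big).
\]
Consequently, for every $B\ge1$,
\[
\E[\tilde\mu_k]-\mu_k=O\big((\log T)^{-1-\kappa}\big)=o(|b_k|).
\]
\end{theorem}

Every $\kappa<1/2$ is allowed when $v\ge a^2/2$. This includes correctly specified Gaussian rewards, and rewards in $[0,1]$ with $v\ge1/8$. The theorem also gives $\|b_k^*\|_2=O(1/\log T)$, so subtracting $b_k^*$ changes the root mean squared error by only $O(1/\log T)$. The proof is in Appendix~\ref{app:boot}.

\subsection{The Optimal Arm}

\begin{proposition}\label{prop:opt}
Under TS, $|b_1|\le T^{-\min\{\gamma,2\}+o(1)}$. If $\gamma<2$, or if $K=2$ and $\gamma<\infty$, then
\[
b_1=-T^{-\min\{\gamma,2\}+o(1)}.
\]
\end{proposition}

For correctly specified Gaussian rewards the bias is thus $-T^{-1+o(1)}$. It comes from rare experiments in which the best arm starts badly and is then abandoned.

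\begin{theorem}\label{thm:opt}
Consider TS. Suppose that $\max\{\gamma,\gamma^\circ\}<2$, or that $K=2$ and $\gamma<\infty$. Then
\[
\lim_{T\to\infty}\frac{\log|b_1^*|}{\log|b_1|}=\frac{\min\{\gamma^\circ,2\}}{\min\{\gamma,2\}}\qquad\text{almost surely.}
\]
The limit is one under EB. It is also one under MB if arm one is Gaussian.
\end{theorem}

For example, take two Bernoulli arms with means $0.6$ and $0.3$, and $v=1/4$. Then $\log\E e^{\lambda(0.3-X_{1,1})}$ is at most $0.3\lambda$ and at most $\lambda^2/8-0.3\lambda$. It is therefore at most $\lambda^2/16$, so $2\le\gamma<\infty$. The limit is $1$ under EB and $25/48$ under MB. Proposition~\ref{prop:opt} and Theorem~\ref{thm:opt} are proved in Appendix~\ref{app:opt}.

\section{Theoretical Results for ETC}

Let $\Lambda_j^*$ be the Legendre--Fenchel transform of the log moment generating function of $P_j$. Define
\[
J_k(P)=\inf\Big\{\sum_{j=1}^K\Lambda_j^*(x_j):\ \max_{j\ne k}x_j\text{ lies weakly between }\mu_k\text{ and }x_k\Big\}.
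\]

\begin{theorem}\label{thm:etc}
Consider ETC with $m\to\infty$ and $T>mK$. Suppose that every $\mu_j$ lies in the interior of the convex hull of the support of every $P_i$. Then for every arm $k$ we have $0<J_k(P)<\infty$, $b_k=-e^{-mJ_k(P)+o(m)}$, and
\[
\frac{\log|b_k^*|}{\log|b_k|}\longrightarrow\frac{J_k(P^\circ)}{J_k(P)}\qquad\text{in probability.}
\]
The limit is one under EB. It is also one under MB if the rewards are Gaussian.
\end{theorem}

The case of two Gaussian arms and MB is Theorem 1 of \cite{cgx}, whose proof also uses $\mu_1\ne\mu_2$. For non-Gaussian rewards, \cite{cgx} gives a one-sided bound for MB and suggests that EB would also have difficulty capturing the rate. Theorem~\ref{thm:etc} shows that EB captures it exactly. Even so, matching the rate does not make the correction useful for large $m$.

\begin{proposition}\label{prop:overshoot}
Consider ETC with two Gaussian arms and MB. There is $c>0$ such that, for $k=1,2$ and all large $m$,
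\[
\E[\tilde\mu_k]-\mu_k\ge e^{c\sqrt m}\,|b_k| .
\]
\end{proposition}

The conclusion of Theorem~\ref{thm:sub} is thus false for ETC. The proofs are in Appendices~\ref{app:etc} and~\ref{app:overshoot}.

\section{Conclusions, Limitations and Future Research}

Under Thompson sampling, the bootstrap procedure of \cite{cgx} removes the leading bias of every suboptimal arm, for all subgaussian rewards with distinct means. For the optimal arm, and under ETC, the decay rate depends on more than two moments, and Efron's bootstrap recovers it under the stated conditions.

Our results are asymptotic, with fixed $K$ and fixed gaps, and we treat only the flat prior. Tied means are excluded; TS behaves differently when the best arms are tied \cite{han}. For the optimal arm we have only an upper bound when $\gamma=\infty$, or when $K\ge3$ and $\gamma\ge2$. We do not claim that the procedure reduces the bias of that arm. These cases, and bounds with explicit constants for short horizons, are left for future work.

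\begin{thebibliography}{99}
\bibitem{ag} S.~Agrawal and N.~Goyal. Further optimal regret bounds for Thompson sampling. In \emph{AISTATS}, 2013.
\bibitem{cgx} N.~Chen, X.~Gao, and Y.~Xiong. Debiasing samples from online learning using bootstrap. arXiv:2108.00236, 2021.
\bibitem{chenlu} Y.~Chen and J.~Lu. A characterization of sample adaptivity in UCB data. arXiv:2503.04855, 2025.
\bibitem{cox} D.~R. Cox. A note on the sequential estimation of means. \emph{Proc. Cambridge Philos. Soc.}, 48, 1952.
\bibitem{dz} A.~Dembo and O.~Zeitouni. \emph{Large Deviations Techniques and Applications}. Springer, 2nd edition, 1998.
\bibitem{duffy} K.~Duffy and A.~P. Metcalfe. The large deviations of estimating rate functions. \emph{J. Appl. Probab.}, 42, 2005.
\bibitem{es} B.~Efron and C.~Stein. The jackknife estimate of variance. \emph{Ann. Statist.}, 9, 1981.
\bibitem{fg-fragility} L.~Fan and P.~W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
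\bibitem{fg-typical} L.~Fan and P.~W. Glynn. The typical behavior of bandit algorithms. arXiv:2210.05660, 2022.
\bibitem{hadad} V.~Hadad, D.~A. Hirshberg, R.~Zhan, S.~Wager, and S.~Athey. Confidence intervals for policy evaluation in adaptive experiments. \emph{PNAS}, 118, 2021.
\bibitem{han} Q.~Han. Thompson sampling: Precise arm-pull dynamics and adaptive inference. arXiv:2601.21131, 2026.
\bibitem{nie} X.~Nie, X.~Tian, J.~Taylor, and J.~Zou. Why adaptively collected data have negative bias and how to correct for it. In \emph{AISTATS}, 2018.
\bibitem{shin-sign} J.~Shin, A.~Ramdas, and A.~Rinaldo. Are sample means in multi-armed bandits positively or negatively biased? arXiv:1905.11397, 2019.
\bibitem{shin-bias} J.~Shin, A.~Ramdas, and A.~Rinaldo. On the bias, risk and consistency of sample means in multi-armed bandits. arXiv:1902.00746, 2019.
\bibitem{siegmund} D.~Siegmund. Estimation following sequential tests. \emph{Biometrika}, 65, 1978.
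\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wcl} L.~Wang, Y.~Chen, and J.~Lu. Sharp characterization of bias in post-bandit inference. arXiv:2608.01069, 2026.
\bibitem{whitehead} J.~Whitehead. On the bias of maximum likelihood estimation following a sequential test. \emph{Biometrika}, 73, 1986.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:cov}}\label{app:cov}

\subsection{Conventions and Standard Facts}

Dividing the rewards by $\sqrt v$, we assume $v=1$. To cover the bootstrap world, we prove our estimates uniformly over a class $\cQ=\cQ(g,A,\gamma_0)$, where $g,A,\gamma_0\in(0,\infty)$. It consists of the reward distributions $Q$ such that
\[
\mu_j-\mu_{j+1}\ge g\ \text{ for } j<K,\qquad \mu_1-\mu_K\le A,\qquad \gamma(Q)\ge\gamma_0,
\]
and every arm has variance proxy $A^2$. Fix $\beta\in(0,\gamma_0)$ with $\beta\le2$. In Appendices~\ref{app:cov} and~\ref{app:sub}, the positive constants $c,C$, the $O(\cdot)$ terms and the meaning of ``large'' depend only on $K,g,A,\gamma_0,\beta$. All horizons are assumed large.

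We use $\bar\Phi(z)\ge\phi(z)/(1+|z|)$, which holds for all real $z$. Averages $\bar Y_n$ of centered i.i.d.\ variables form a reverse martingale. For $q>1$, the Doob and Marcinkiewicz--Zygmund inequalities therefore give
\begin{equation}\label{eq:doob}
\Big\|\sup_{n\ge n_0}|\bar Y_n|\Big\|_q\le\frac q{q-1}\|\bar Y_{n_0}\|_q\le C_q\|Y_1\|_q\,n_0^{-\min\{1/2,\,1-1/q\}}.
\end{equation}

When the arm $k$ is fixed, write $\xi_i=X_{k,i}-\mu_k$, $M_n=M_{k,n}$ and $\bar\xi_n=M_n/n$. Let $\mathcal F_n$ be generated by all seeds, the other tables, and $\xi_1,\dots,\xi_n$. Each $N_k(t)$ is a stopping time for this filtration. Since $\bar\xi_{n+1}-\bar\xi_n=\xi_{n+1}/(n+1)-M_n/(n(n+1))$, every bounded stopping time $\tau\ge n_0\ge1$ satisfies
\begin{equation}\label{eq:stop}
\E[\bar\xi_\tau]=-\sum_{n\ge n_0}\frac{\E[M_n;\tau>n]}{n(n+1)}.
\end{equation}
This proves \eqref{eq:repr}.

For every $u>1/\gamma_0$ there is $\eta\in(0,g/4]$ such that, throughout $\cQ$,
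\begin{equation}\label{eq:margin}
\log\E\,e^{\lambda(\mu_2+\eta-X_{1,1})}\le u\lambda^2/2-\eta\lambda\qquad(\lambda\ge0).
\end{equation}
Indeed, $\log\E e^{\lambda(\mu_2-X_{1,1})}$ is at most $\lambda^2/(2\gamma_0)$ and at most $A^2\lambda^2/2-g\lambda$. Average these bounds with weights $1-\epsilon$ and $\epsilon$, for small $\epsilon$, and take $\eta=\epsilon g/2$. From now on, $\eta$ is the value for $u=1/\beta$.

For a horizon $H$, put $h=\log H$ and $R(H)=H-N_1(H)$. Call the tables \emph{regular} if
\[
|M_{j,n}-M_{j,i}|\le C_0\sqrt{(n-i)h}\qquad\text{for all }j\text{ and }0\le i<n\le H.
\]
Call the seeds \emph{regular} if $|Z_{j,t}|\le C_0\sqrt h$ for all $j$ and $t\le H$. By a union bound, we can fix $C_0$ so that each property fails with probability $O(H^{-20})$.

Let $r=\lceil4C_0^2h/\eta^2\rceil$. An arm is \emph{young} while it has fewer than $r$ pulls, and \emph{old} afterwards. At most $Kr$ rounds pull a young arm. When the tables and seeds are regular,
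\begin{equation}\label{eq:old}
|\theta_j(t)-\mu_j|\le\eta\qquad\text{for every old arm }j\text{ and }t\le H.
\end{equation}

Finally, define
\[
D=\max_{n\le r}\frac n2(\mu_2+\eta-\bar X_{1,n})_+^2,\qquad w=e^D.
\]
By \eqref{eq:margin} and Chernoff's bound, for $z>0$,
\[
\PR(2D\ge z^2)\le\sum_{n\ge1}e^{-\beta(z+\eta\sqrt n)^2/2}\le Ce^{-\beta z^2/2}.
\]
Hence
\begin{equation}\label{eq:w}
\PR(w\ge x)\le Cx^{-\beta}\qquad(x>0).
\end{equation}

\subsection{Two Estimates for the Action Sequence}

A \emph{$\delta$-tie} is a round $t>K$ in which the two largest values of $\theta_j(t)$ differ by at most $\delta$.

\begin{lemma}\label{lem:actions}
Conditionally on any regular tables,
\begin{itemize}
\item[(a)] $R(H)\le2wh^2$ with probability $1-O(H^{-20})$;
\item[(b)] for every $\delta>0$, the probability of a $\delta$-tie by time $H$ is at most $C\delta h^2+CH^{-20}$.
\end{itemize}
\end{lemma}

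\begin{proof}
(a) We may assume $2wh^2<H$. Call round $t$ a success if $Z_{1,t}>\sqrt{2D}$. Regularity gives $D\le Ch$, so the successes are independent and each has probability at least $c/(w\sqrt h)$. By Chernoff's bound, the $\lceil wh^2\rceil$ rounds after round $K$ contain more than $Kr$ successes, except with probability $e^{-ch^{3/2}}$.

Suppose that this happens and that the seeds are regular. While arm one is young, a success gives $\theta_1(t)>\mu_2+\eta$, so by \eqref{eq:old} a young arm is pulled. Arm one is therefore old by the end of these rounds. After that, \eqref{eq:old} shows that only arm one and young arms are pulled. Thus $R(H)\le K+\lceil wh^2\rceil+Kr\le2wh^2$.

(b) We may assume $\delta\le1/h$. With regular seeds, the values $\theta_j(t)$ of two old arms differ by at least $g/2>\delta$. A $\delta$-tie therefore requires a young arm $j$ with $|\theta_j(t)-Y|\le\delta$, where $Y=\max_{i\ne j}\theta_i(t)$.

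Condition on the past and on the other seeds of round $t$. Let $n<r$ be the count of arm $j$, and put $z=\sqrt n(Y-\bar X_{j,n})$. Arm $j$ is pulled with conditional probability $\bar\Phi(z)$. Moreover,
\[
\PR\big(|Z_{j,t}-z|\le\delta\sqrt r,\ |Z_{j,t}|\le C_0\sqrt h\big)\le C\delta\sqrt{rh}\;\bar\Phi(z).
\]
To see this, note that the left side vanishes unless $|z|\le C\sqrt h$. In that case, the normal density on the interval is at most $\phi(z)e^{|z|\delta\sqrt r}\le C\phi(z)\le C\sqrt h\,\bar\Phi(z)$.

Now take expectations and sum over $t$ and $j$. Since there are at most $Kr$ pulls of young arms, the sum is at most $C\delta\sqrt{rh}\,Kr\le C\delta h^2$.
\end{proof}

\subsection{The Resampling Argument}

\begin{proof}[Proof of Lemma~\ref{lem:cov}, uniformly over $\cQ$]
Let $\cB=\{w\ge x/(2h^2)\}$. This event depends only on $X_{1,1},\dots,X_{1,r}$, and $\PR(\cB)\le Ch^4x^{-\beta}$ by \eqref{eq:w}. Lemma~\ref{lem:actions}(a) gives $\PR(\cA\setminus\cB)=O(H^{-20})$. By Cauchy--Schwarz, $\E[M_n;\cA\setminus\cB]=O(H^{-9})$.

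Split $M_n$ into $M_{n\wedge r}$ and at most $Ch$ block sums
\[
Y_d=\sum_{d<i\le(2d)\wedge n}\xi_i,\qquad d=r,2r,4r,\dots,\quad d<n.
\]
On regular tables $|M_{n\wedge r}|\le Ch$, so $|\E[M_{n\wedge r};\cA\cap\cB]|\le Ch\PR(\cB)+CH^{-9}$.

Fix a block and replace its entries by independent copies. Rerun TS with all other entries and all seeds unchanged, and let $\cA'$ be the counterpart of $\cA$ in the new run. The centered variable $Y_d$ is independent of $\cA'\cap\cB$. Hence
\[
\E[Y_d;\cA\cap\cB]=\E[Y_d(\1_{\cA}-\1_{\cA'});\cB].
\]
Suppose that the tables of both runs are regular. Then $|Y_d|\le C_0\sqrt{dh}$, and the replacement changes every running average of arm $k$ by at most $\delta=2C_0\sqrt{h/d}$. By induction on $t$, the two runs have the same actions unless the original run has a $\delta$-tie. Conditioning on both sets of tables and using Lemma~\ref{lem:actions}(b), we get
\[
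|\E[Y_d;\cA\cap\cB]|\le C\sqrt{dh}\,\delta h^2\,\PR(\cB)+CH^{-19/2}\le Ch^3\PR(\cB)+CH^{-19/2}.
\]
Summing over the blocks gives $|\E[M_n;\cA]|\le Ch^4\PR(\cB)+CH^{-9}\le Ch^8x^{-\beta}$.
\end{proof}

\section{Proof of Proposition \ref{prop:sub}}\label{app:sub}

\begin{proof}
Fix $k\ge2$ and write $\Delta=\Delta_k$. Put
\[
L=\log T,\qquad t_0=\lceil L^{6+10/\beta}\rceil,\qquad \ell=\log t_0,\qquad \zeta=\sqrt{2L},\qquad \rho=2\ell/\zeta .
\]
We prove that, uniformly over $\cQ$,
\begin{equation}\label{eq:uniform}
b_k=-\sigma_k^2\Delta/L+O\big(\ell^8L^{-1-\min\{\beta,1/2\}}\big).
\end{equation}
Since $\ell=O(\log L)$, the proposition follows by choosing $\kappa<\beta<\gamma_0<\gamma$.

Let $N=N_k(T)$, $N_0=N_k(t_0)$ and $W_n=\sqrt n(\mu_1-\bar X_{k,n})=\Delta\sqrt n-M_n/\sqrt n$. Define
\[
n_*=\frac{\zeta^2}{\Delta^2},\qquad n_-=\left\lfloor\frac{(\zeta-(C_0+1)\sqrt\ell)^2}{\Delta^2}\right\rfloor,\qquad n_+=\left\lceil\frac{(\zeta+(C_0+1)\sqrt\ell)^2}{\Delta^2}\right\rceil.
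\]
Then $n_*$ is of order $L$, and $n_\pm=n_*+O(\sqrt{L\ell})$.

\emph{Step 1: a good event.} Let $\cG$ be the event that all of the following hold:
\begin{itemize}
\item[(i)] the tables and seeds are regular for both horizons $T$ and $t_0$;
\item[(ii)] $R(T)\le t_0/2$;
\item[(iii)] $Z_{k,t}<\zeta+\rho$ for all $t\le T$;
\item[(iv)] $Z_{k,t}>\zeta-\rho$ for more than $t_0$ values of $t\in(t_0,T]$.
\end{itemize}
Property (ii) fails with probability $O(L^{-10})$, by Lemma~\ref{lem:actions}(a) and \eqref{eq:w}. Property (iii) fails with probability at most $Te^{-(\zeta+\rho)^2/2}\le t_0^{-2}$. The count in (iv) is binomial with mean at least $ct_0^2/\sqrt L$, so (iv) fails with probability at most $e^{-ct_0}$. Thus $\PR(\cG^c)=O(L^{-10})$.

On $\cG$ we have $N\le t_0/2$. We also have $N_1(t_0)\ge t_0/2$, so $|\theta_1(t)-\mu_1|\le L^{-2}$ for $t_0<t\le T$.

\emph{Step 2: the location of $N$ on $\cG$.} A pull of arm $k$ after time $t_0$, made when its count is $n$, requires
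\begin{equation}\label{eq:late}
W_n-\sqrt n\,L^{-2}<\zeta+\rho.
\end{equation}
For $n_+\le n\le t_0$, the left side is at least $(\Delta-L^{-2})\sqrt{n_+}-C_0\sqrt\ell>\zeta+\rho$. Therefore
\begin{equation}\label{eq:early}
N\vee n_+=N_0\vee n_+ .
\end{equation}

If $N\le n_+$, then $W_i\ge\zeta-2\rho$ for some $i\le N$. Otherwise, since $\sqrt{n_+}L^{-2}\le\rho$, every round counted in (iv) would have $\theta_k(t)>\theta_1(t)$, contradicting (ii). Such an $i$ exceeds $n_-$, because $W_n\le\zeta-\sqrt\ell$ for $n\le n_-$. Hence $N>n_-$ always holds on $\cG$. Applying this to each suboptimal arm gives
\begin{equation}\label{eq:counts}
\PR\big(N_1(T)\ge T/2\text{ and }\min\nolimits_jN_j(T)\ge cL\big)=1-O(L^{-10}).
\end{equation}

For $n_-\le i<n\le n_+$ we have
\[
W_n-W_i=(\sqrt n-\sqrt i)\Big(\Delta+\frac{M_i}{\sqrt{in}}\Big)-\frac{M_n-M_i}{\sqrt n},
\]
and $\Delta+M_i/\sqrt{in}\in[\Delta/2,2\Delta]$. By regularity at horizon $t_0$,
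\[
W_n-W_i\ge\frac{c(n-i)-C\sqrt{(n-i)\ell}}{\sqrt L}\ge-\frac{C\ell}{\sqrt L},\qquad W_{i+1}-W_i\le\frac{C\ell}{\sqrt L}.
\]
Suppose now that $N_0\le n_-$. Then $N\le n_+$ by \eqref{eq:early}, and the first bound gives $W_N\ge\zeta-C\ell/\sqrt L$. The last pull of arm $k$ occurs after $t_0$, so \eqref{eq:late} holds for $n=N-1$. The second bound then gives $W_N\le\zeta+C\ell/\sqrt L$. We have shown that
\begin{equation}\label{eq:boundary}
N\le n_+\quad\text{and}\quad W_N=\zeta+O(\ell/\sqrt L)\qquad\text{on }\cG\cap\{N_0\le n_-\}.
\end{equation}

\emph{Step 3: early oversampling.} Let $\tau=N\wedge n_+$. Then $\bar\xi_N=\bar\xi_\tau+\bar\xi_{N\vee n_+}-\bar\xi_{n_+}$. By \eqref{eq:early}, \eqref{eq:doob} and Cauchy--Schwarz,
\[
b_k=\E[\bar\xi_\tau]+\E[\bar\xi_{N_0\vee n_+}]+O(L^{-5}).
\]
The event $\{N_0>n\}$ implies $R(t_0)\ge n$. Hence \eqref{eq:stop} and Lemma~\ref{lem:cov}, with $H=t_0$, give
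\[
\big|\E[\bar\xi_{N_0\vee n_+}]\big|\le C\ell^8\sum_{n\ge n_+}n^{-2-\beta}\le C\ell^8L^{-1-\beta}.
\]

\emph{Step 4: the leading term.} Define $\varepsilon_T$ by
\[
M_\tau\Big(\frac1\tau-\frac1{n_*}\Big)=-\frac{2M_\tau^2}{\Delta n_*^2}+\varepsilon_T .
\]
On $\cG$, both $|M_\tau|$ and $|\tau-n_*|$ are $O(\sqrt{L\ell})$, so $|\varepsilon_T|\le C\ell/L$. On $\cG\cap\{N_0\le n_-\}$, \eqref{eq:boundary} gives
\[
\sqrt\tau-\sqrt{n_*}=\frac{M_\tau}{\Delta\sqrt\tau}+O\Big(\frac\ell{\sqrt L}\Big)=\frac{M_\tau}{\Delta\sqrt{n_*}}+O\Big(\frac\ell{\sqrt L}\Big).
\]
Expanding $y\mapsto y^{-2}$ at $\sqrt{n_*}$ yields $1/\tau-1/n_*=-2M_\tau/(\Delta n_*^2)+O(\ell/L^2)$. So on this event $|\varepsilon_T|\le C(\ell/L)^{3/2}$.

By Lemma~\ref{lem:actions}(a) and \eqref{eq:w} at horizon $t_0$, we have $\PR(N_0>n_-)\le C\ell^4L^{-\beta}$. Also $\|\varepsilon_T\|_2\le C$, by \eqref{eq:doob} and $\tau\le2n_*$. Combining the three cases,
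\[
\E|\varepsilon_T|\le C(\ell/L)^{3/2}+C\ell^5L^{-1-\beta}+CL^{-5}.
\]
Wald's identities give $\E M_\tau=0$ and $\E M_\tau^2=\sigma_k^2\,\E\tau=\sigma_k^2n_*+O(\sqrt{L\ell})$. Therefore
\[
\E[\bar\xi_\tau]=-\frac{2\sigma_k^2}{\Delta n_*}+O\big((\ell/L)^{3/2}+\ell^5L^{-1-\beta}\big).
\]
Since $2/(\Delta n_*)=\Delta/L$, this and Step 3 prove \eqref{eq:uniform}.
\end{proof}

\section{Proof of Theorem \ref{thm:sub}}\label{app:boot}

For a sequence of reward distributions, write $Q^{(T)}\to P$ if the arms eventually have a common variance proxy, their moment generating functions converge pointwise to those of $P$, and $\gamma(Q^{(T)})\to\gamma(P)$. This implies weak convergence and convergence of all moments.

\begin{lemma}\label{lem:boot}
The following hold for both MB and EB.
\begin{itemize}
\item[(a)] Under TS, for each $\gamma_0\in(0,\gamma^\circ)$ there are $g,A$ with $\PR(P^*\notin\cQ(g,A,\gamma_0))=O(L^{-10})$.
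\item[(b)] If the same tables are used for all horizons and $\min_jN_j(T)\to\infty$ almost surely, then $P^*\to P^\circ$ almost surely.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\gamma_0<\gamma^\circ$. We construct $g,A,\epsilon>0$ and finitely many test functions for each arm, such that $P^*\in\cQ(g,A,\gamma_0)$ whenever all their sample averages are within $\epsilon$ of their expectations. Every test function will have a finite moment of order $20$, except for one function of arm one, which will have a finite moment of some order $q>1$.

For MB, the functions $x$ and $x^2$ suffice, because $\gamma(P^*)=1/\hat\sigma_1^2$.

For EB, the function $x$ controls the means. We add $e^{\alpha(x-\mu_j)^2}$ for arm $j$, with $\alpha>0$ small. A bound on its sample average bounds the variance proxy of $P_j^*$, by the equivalence of the definitions of a subgaussian variable \cite[Proposition 2.5.2 and Lemma 2.6.8]{vershynin}.

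It remains to ensure $s^2(P^*)\le1/\gamma_0$. Choose $s^2(P)<u<u'<1/\gamma_0$. As in \eqref{eq:margin}, there is $\eta'>0$ such that $Y=\mu_2+\eta'-X_{1,1}$ satisfies $\log\E e^{\lambda Y}\le u\lambda^2/2-\eta'\lambda$ for $\lambda\ge0$. Let $\psi(\lambda)$ be the logarithm of the sample average of $e^{\lambda Y}$. For small $\epsilon$ we have $\hat\mu_2\le\mu_2+\eta'$, so it suffices to show $\psi(\lambda)\le\lambda^2/(2\gamma_0)$ for all $\lambda>0$.

Add the test function $e^{Y_+^2/(2u')}$. It has moments of every order $q<u'/u$, since $\PR(Y>y)\le e^{-y^2/(2u)}$ for $y>0$. The inequality $\lambda y\le u'\lambda^2/2+y_+^2/(2u')$ gives $\psi(\lambda)\le u'\lambda^2/2+C$. This is sufficient for $\lambda$ above a constant $\lambda_{\max}$.

Finally, let $\lambda_i=i\eta'/u$, and add the functions $e^{\lambda_iY}$ for $1\le i\le\lceil\lambda_{\max}u/\eta'\rceil$. For small $\epsilon$,
\[
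\psi(\lambda_i)/\lambda_i\le u\lambda_i/2-\eta'/2=u\lambda_{i-1}/2 .
\]
Since $\psi(\lambda)/\lambda$ is nondecreasing, $\psi(\lambda)\le u\lambda^2/2$ on $(0,\lambda_{\max}]$. This completes the construction.

Part (a) now follows from \eqref{eq:counts}, \eqref{eq:doob} and Markov's inequality. We use $q=20$ and $n_0=\lceil cL\rceil$ for the ordinary test functions, and $n_0=\lceil T/2\rceil$ for the exceptional one.

For (b), apply the strong law to the test functions for each rational $\gamma_0<\gamma^\circ$. This gives a common variance proxy and $\liminf\gamma(P^*)\ge\gamma^\circ$. The strong law also gives convergence of the moment generating functions at rational points, and convexity extends it to all points. Since $s^2$ is a supremum over $\lambda$, we get $\liminf s^2(P^*)\ge s^2(P^\circ)$. Equivalently, $\limsup\gamma(P^*)\le\gamma^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
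Choose $\kappa<\beta<\gamma_0<\min\{1/2,\gamma,\gamma^\circ\}$. Let $\cA$ be the event that $P^*\in\cQ(g,A,\gamma_0)$ and $\min_jN_j(T)\ge cL$. By Lemma~\ref{lem:boot}(a) and \eqref{eq:counts}, $\PR(\cA^c)=O(L^{-10})$.

On $\cA$, the expansion \eqref{eq:uniform} applies in both worlds with deterministic constants. Hence
\[
b_k^*-b_k=-\frac{\hat\sigma_k^2(\hat\mu_1-\hat\mu_k)-\sigma_k^2\Delta_k}{L}+O(L^{-1-\kappa}).
\]
Apply \eqref{eq:doob}, with $n_0=\lceil cL\rceil$, to the centered rewards and their centered squares. It shows that the numerator, restricted to $\cA$, has $L^2$ norm $O(L^{-1/2})$.

For every realization of the data, \eqref{eq:doob} in the bootstrap world gives $|b_k^*|\le2\hat\sigma_k$. In the real world it gives $\E\hat\sigma_k^4\le C$, because $\hat\sigma_k^2\le\sup_nn^{-1}\sum_{i\le n}\xi_i^2$. Thus
\[
\|(b_k^*-b_k)\1_{\cA^c}\|_2\le C\PR(\cA^c)^{1/4}=O(L^{-5/2}).
\]
Altogether $\|b_k^*-b_k\|_2=O(L^{-1-\kappa})$. Proposition~\ref{prop:sub} gives $|b_k|\ge c/L$, which proves the first claim. The second follows from \eqref{eq:residual}.
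\end{proof}

\section{Proofs of Proposition \ref{prop:opt} and Theorem \ref{thm:opt}}\label{app:opt}

We prove Proposition~\ref{prop:opt} in a stronger form: its conclusions hold for $b_1(Q^{(T)})$ along any deterministic sequence $Q^{(T)}\to P$, with $\gamma=\gamma(P)$.

Theorem~\ref{thm:opt} follows from this form. The counts are nondecreasing in $T$, so by \eqref{eq:counts} they diverge almost surely. Lemma~\ref{lem:boot}(b) then lets us apply the stronger form to almost every realization of $P^*\to P^\circ$.

Adding a constant to all rewards changes neither the actions nor the biases. We may therefore assume that $\mu_2$ does not depend on $T$. There are $g,A$ such that, for every $\gamma_0<\gamma$, the sequence eventually lies in $\cQ(g,A,\gamma_0)$. Thus Appendix~\ref{app:cov} applies with any $\beta<\gamma$ satisfying $\beta\le2$, and $g,A$ do not depend on $\beta$.

\subsection{Abandoning the Optimal Arm}

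Call a round $t>K$ \emph{$\epsilon$-low} if $\max_j\theta_j(t)<\mu_2-\epsilon$.

\begin{lemma}\label{lem:low}
Fix $\epsilon>0$. For each $z\ge1$ there is an event $\cV_z$, determined by the table of arm two, with $\PR(\cV_z^c)\le C_\epsilon e^{-z^2/(2A^2)}$. Conditionally on any tables in $\cV_z$, the expected number of $\epsilon$-low rounds is at most $C_\epsilon e^{z^2}$.
\end{lemma}

\begin{proof}
Let $\cV_z$ be the event that $\sqrt n(\mu_2-\bar X_{2,n})\le z+\epsilon\sqrt n/2$ for all $n$. A union bound gives the estimate for $\PR(\cV_z^c)$.

Given the tables and the past, suppose arm two has count $n$. Then $\theta_2(t)<\mu_2-\epsilon$ has a probability $p_n\le\Phi(z-\epsilon\sqrt n/2)$. If all other arms fall below $\mu_2-\epsilon$ and arm two does not, then arm two is pulled. So the probability of a low round is at most $p_n/(1-p_n)$ times the probability of pulling arm two.

Arm two is pulled at most once at each count. The expected number of low rounds is therefore at most $\sum_np_n/(1-p_n)$. There are $O_\epsilon(z^2)$ terms with $\epsilon\sqrt n\le4z$, and each is at most $Cze^{z^2/2}$. Every other term is at most $2e^{-\epsilon^2n/32}$.
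\end{proof}

We use the following case of the G\"artner--Ellis theorem \cite[Theorem 2.3.6]{dz}. If $Q^{(T)}\to P$ and $n=n_T\to\infty$, then $(\bar X_{j,n})_{j\le K}$ under $Q^{(T)}$ satisfies the large deviation principle with speed $n$ and rate $\sum_j\Lambda_j^*(x_j)$. Here the transforms $\Lambda_j^*$ are those of $P$.

\begin{lemma}\label{lem:trap}
Let $\gamma<\gamma'<\infty$ and $H=H_T\to\infty$. There is $C$ such that $\PR(N_1(H)\le C\log H)\ge H^{-\gamma'}$ for large $T$.
\end{lemma}

\begin{proof}
There is $x<\mu_2$ with $\Lambda_1^*(x)<\gamma'(\mu_2-x)^2/2$. Otherwise, convex duality would give
\[
\log\E_Pe^{\lambda(\mu_2-X_{1,1})}=\sup_x\{\lambda(\mu_2-x)-\Lambda_1^*(x)\}\le\lambda^2/(2\gamma')\qquad(\lambda>0),
\]
contradicting $\gamma<\gamma'$. Choose $\epsilon>0$ so that $d=\mu_2-x-3\epsilon$ is positive and $2\Lambda_1^*(x)/d^2<\gamma'$. Put $n=\lceil2h/d^2\rceil$ and $n'=\lfloor(1+\epsilon')n\rfloor$, where $\epsilon'>0$. Consider the three independent events
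\[
\{\bar X_{1,n}<x+\epsilon\},\qquad \Big\{\sum_{n<i\le n'}|X_{1,i}-x|\le\epsilon n\Big\},\qquad \cV_z .
\]
The first has probability at least $H^{-2\Lambda_1^*(x)/d^2-o(1)}$. The second has probability at least $1/2$ for small $\epsilon'$, by Markov's inequality. So does the third, for a large constant $z$.

Condition on tables in all three events. Then $\bar X_{1,i}\le x+2\epsilon$ for $n\le i\le n'$. With probability $1-o(1)$, we have $Z_{1,t}<\sqrt{2h}$ for all $t\le H$. In that case $\theta_1(t)<x+2\epsilon+d=\mu_2-\epsilon$ whenever the count of arm one lies in $[n,n']$. Each pull of arm one at such a count then occurs in an $\epsilon$-low round. By Lemma~\ref{lem:low}, more than $n'-n$ low rounds occur with probability $o(1)$. Hence $N_1(H)\le n'$ with conditional probability $1-o(1)$.
\end{proof}

An abandoned arm could be rediscovered just before time $T$ and then contribute a positive error. The next lemma shows that this is negligible. From here on, $N=N_1(T)$, and $M_n$ and $\bar\xi_n$ refer to arm one.

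\begin{lemma}\label{lem:recover}
Let $n_1=\lfloor T^{1/10}\rfloor$ and $\cE=\{N\le n_1,\ \bar\xi_N>-g/2\}$. Then $\PR(\cE)\le CL^4T^{-\beta-c_0}$, where $c_0=\min\{1/4,1/(20A^2)\}$.
\end{lemma}

\begin{proof}
Use the horizon $H=T$, and take $\cV_z$ with $\epsilon=g/2$ and $z^2=L/10$. On $\cE$ we have $R(T)\ge T/2$. By Lemma~\ref{lem:actions}(a), this implies $w\ge T/(4L^2)$, apart from an event of probability $O(T^{-20})$. The event $\{w\ge T/(4L^2)\}$ depends only on the table of arm one. It is independent of $\cV_z$ and has probability at most $CL^4T^{-\beta}$.

It therefore suffices to show that $\cE$ has probability $O(T^{-1/4})$ conditionally on any regular tables in $\cV_z$. We condition on such tables for the rest of the proof.

\emph{Step 1: a quiet round.} Let $U$ count the rounds $t\le T$ with $N_1(t-1)\le n_1$ and $a_t\ne2$. Such a round pulls arm one, a young arm, or an old arm $j\ge3$. The first two cases occur at most $n_1+1+Kr$ times. With regular seeds, \eqref{eq:old} shows that a round of the third kind is $(g/2)$-low. Hence $\E U\le CT^{1/10}$. By averaging, there is an integer $t_1\in[T/4,T/2]$ such that $\cN=\{N_1(t_1)\le n_1\}$ satisfies
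\begin{equation}\label{eq:quiet}
\PR(\cN,\ a_{t_1+1}\ne2)\le CT^{-9/10}.
\end{equation}

\emph{Step 2: a time-homogeneous run.} Define a modified run with the same tables and seeds, in which $\theta_2(t)$ is replaced by $\mu_2$ for $t>t_1$. On $\cN\cap\{U\le T/8\}$ we have $N_2(t_1)\ge T/8$. With regular seeds, the original run then has $|\theta_2(t)-\mu_2|\le\delta=C\sqrt{L/T}$ for $t_1<t\le T$. Markov's inequality for $U$ and Lemma~\ref{lem:actions}(b) give
\begin{equation}\label{eq:couple}
\PR(\cN,\text{ the runs differ by time }T)\le CT^{-9/10}+C\delta L^2\le T^{-2/5}.
\end{equation}

After time $t_1$, the counts $(N_j)_{j\ne2}$ of the modified run form a time-homogeneous Markov chain. Let $q$ be its one-step probability of leaving the state occupied at time $t_1$. By \eqref{eq:quiet} and \eqref{eq:couple}, $\E[q;\cN]\le2T^{-2/5}$. Given that state, the first holding time is geometric with parameter $q$ and is independent of the path from the first jump onwards. So for any $i$ and $t$, the conditional probability that the $i$-th subsequent pull of arm one occurs in round $t$ is at most $q$.

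\emph{Step 3: the last rounds.} Consider the event that $N\le n_1$ and that arm one is pulled in the last $\lceil L^2\rceil$ rounds of the original run. By Step 2, its probability is at most
\[
T^{-2/5}+2n_1\lceil L^2\rceil T^{-2/5}\le T^{-1/4}.
\]
Suppose instead that $\cE$ occurs with no such pull. In each of these last rounds, $Z_{1,t}\ge0$ implies $\theta_1(t)>\mu_2+g/2$. With regular seeds, a young arm must then be pulled. So at most $Kr$ of these $\lceil L^2\rceil$ seeds are nonnegative, which has probability $O(T^{-20})$.
\end{proof}

\subsection{Completing the Proof}

\begin{proof}[Proof of Proposition~\ref{prop:opt}]
Let $\chi_n=\E[M_n;N\le n]$. Since $\E M_n=0$, \eqref{eq:repr} reads
\[
b_1=\sum_{n=1}^{T-1}\frac{\chi_n}{n(n+1)}.
\]

\emph{Upper bound.} Lemma~\ref{lem:cov} gives $|\chi_n|\le CL^8(T-n)^{-\beta}$. Splitting the sum at $T/2$, we obtain, for $0\le n_1<T$,
\begin{equation}\label{eq:tail}
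\sum_{n_1<n<T}\frac{|\chi_n|}{n(n+1)}\le CL^9\Big(\frac{T^{-\beta}}{n_1+1}+T^{-2}\Big).
\end{equation}
Take $n_1=0$ and let $\beta\uparrow\min\{\gamma,2\}$.

\emph{Lower bound for $\gamma<2$.} Take $n_1=\lfloor T^{1/10}\rfloor$. Optional stopping gives $\chi_n=\E[M_N;N\le n]$, so
\[
\sum_{n\le n_1}\frac{\chi_n}{n(n+1)}=\E\Big[\bar\xi_N\Big(1-\frac N{n_1+1}\Big);\,N\le n_1\Big].
\]
Outside $\cE$, the integrand is nonpositive, and it is at most $-g/4$ if also $N\le CL$. On regular tables it is at most $C_0\sqrt L$. Using \eqref{eq:doob} for the irregular tables, the sum is at most
\[
-\frac g4\,\PR(N\le CL)+C\sqrt L\,\PR(\cE)+CT^{-10}.
\]
Choose $\beta$ close to $\gamma$. By Lemma~\ref{lem:recover}, there is $c_1>0$ such that the last two terms and the right side of \eqref{eq:tail} are all $O(T^{-\gamma-c_1})$. Lemma~\ref{lem:trap} then gives $b_1\le-cT^{-\gamma'}$ for every $\gamma'\in(\gamma,\gamma+c_1)$ and large $T$.

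\emph{Lower bound for $K=2$ and $2\le\gamma<\infty$.} Raising entries in the table of arm one, with everything else fixed, cannot decrease $N_1(t)$. Indeed, the counts move by at most one per round, and whenever the two runs have equal counts, they have the same $\theta_2(t)$ and ordered values of $\theta_1(t)$. Hence
\[
f_n=\PR(N\le n\mid\text{table of arm one})
\]
is a nonincreasing function of $\xi_1,\dots,\xi_n$ with values in $[0,1]$.

Let $\omega=\E|\xi_1|/2$, which is bounded away from zero for large $T$. If $S$ is an upper half-line and $p=\PR(\xi_1\in S)$, then $\E[\xi_1;\xi_1\in S]\ge\omega p(1-p)$. Indeed, the left side is at least $\omega p$ when $S\subset(0,\infty)$. Otherwise it equals $\E[-\xi_1;\xi_1\notin S]$, which is at least $\omega(1-p)$.

A monotone function with values in $[0,1]$ is a mixture of indicators of half-lines, and the variance is convex. So $-\E[\xi_1f(\xi_1)]\ge\omega\Var f(\xi_1)$ for every nonincreasing $f$ with values in $[0,1]$. Apply this to each coordinate of $f_n$, conditionally on the others. The Efron--Stein inequality \cite{es}, which bounds a variance by the sum of these expected conditional variances, yields
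\[
-\chi_n=-\sum_{i\le n}\E[\xi_if_n]\ge\omega\Var f_n\ge0.
\]

Now take $n=T-\lceil L^3\rceil$, so that $\{N\le n\}=\{R(T)\ge\lceil L^3\rceil\}$. Lemma~\ref{lem:trap}, with $H=2\lceil L^3\rceil$, gives $\E f_n\ge L^{-C}$. By \eqref{eq:w} at horizon $T$, there is a constant $x_1$ such that $\cB=\{w\le x_1\}$ has probability at least $1/2$. Lemma~\ref{lem:actions}(a) gives $\E[f_n;\cB]=O(T^{-20})$. Therefore $\Var f_n\ge\Cov(f_n,\1_{\cB})^2\ge L^{-C'}$. All terms of the series for $b_1$ are nonpositive, so $b_1\le-\omega L^{-C'}T^{-2}$.
\end{proof}

\section{Proof of Theorem \ref{thm:etc}}\label{app:etc}

\begin{proof}
We show that $b_k(Q^{(m)})=-e^{-mJ_k(P)+o(m)}$ whenever $Q^{(m)}\to P$. The theorem then follows from Lemma~\ref{lem:boot}(b), since every count is at least $m$ and $P^\circ$ also satisfies the support condition. After a common translation, we may assume that $\mu_k$ does not depend on $m$.

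Let $\bar X=(\bar X_{j,m})_{j\le K}$, $y(x)=\max_{j\ne k}x_j$ and $I(x)=\sum_j\Lambda_j^*(x_j)$. The ETC identity of \cite{cgx} states that
\[
b_k=-\frac{T-mK}{T-mK+m}\,\E\big[(\bar X_{k,m}-\mu_k)\1\{a_{mK+1}=k\}\big].
\]
The prefactor lies in $[1/(m+1),1]$. Since $y(\bar X)$ is independent of $\bar X_{k,m}$, we can subtract $\1\{y(\bar X)<\mu_k\}$ from the indicator without changing the expectation.

Let $F$ be the closed set where $y(x)$ lies weakly between $\mu_k$ and $x_k$. Let $G$ be the open set where it lies strictly between them. Checking the cases $y(\bar X)\ge\mu_k$ and $y(\bar X)<\mu_k$ shows that the new integrand lies between
\[
|\bar X_{k,m}-\mu_k|\,\1\{\bar X\in G\}\qquad\text{and}\qquad|\bar X_{k,m}-\mu_k|\,\1\{\bar X\in F\}.
\]
All moments of $\bar X_{k,m}$ are bounded. H\"older's inequality and the large deviation upper bound therefore give $\limsup m^{-1}\log|b_k|\le-\inf_FI$. Each point of $G$ has a neighborhood in $G$ on which $|x_k-\mu_k|$ is bounded away from zero. So the lower bound gives $\liminf m^{-1}\log(-b_k)\ge-\inf_GI$.

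It remains to compare the infima. By the support condition, $I$ is finite near $(\mu_k,\dots,\mu_k)\in F$, so $\inf_FI<\infty$. Take $x\in F$ with $I(x)<\infty$ and $\mu_k\le y(x)\le x_k$. Define $x'_k=\mu_k+2\epsilon$ and $x'_j=\mu_k+\epsilon$ for $j\ne k$, with $\epsilon>0$ so small that $I(x')<\infty$. Then $(1-t)x+tx'\in G$ for $0<t\le1$. Convexity gives $\inf_GI\le I(x)$ on letting $t\downarrow0$. If instead $x_k\le y(x)\le\mu_k$, the same argument works with $\epsilon<0$. Hence $\inf_GI=\inf_FI=J_k(P)$.

Finally, $I$ has compact level sets and vanishes only at $(\mu_1,\dots,\mu_K)$. This point is not in $F$ because the means are distinct. Thus $J_k(P)>0$.
\end{proof}

\section{Proof of Proposition \ref{prop:overshoot}}\label{app:overshoot}

\begin{proof}
Write $\Delta=\mu_1-\mu_2$ and $S=\sigma_1^2+\sigma_2^2$, and let $\hat\Delta$ and $\hat S$ be their sample versions. Proposition 1 of \cite{cgx} states that
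\[
b_k=-\frac{T-2m}{T-m}\,\frac{\sigma_k^2}{\sqrt{2\pi Sm}}\,e^{-m\Delta^2/(2S)}.
\]
The same formula with sample quantities gives $b_k^*$. In particular, $b_k^*/b_k\ge0$.

Consider the first $T-m$ entries of table one and the first $m$ entries of table two. Require that $\bar X_{1,T-m}\le\mu_1$, that $\bar X_{2,m}\ge\mu_2+\sigma_2/\sqrt m$, and that each of the two sample variances is at least the true variance. For Gaussian rewards these four events are independent, and their probabilities are bounded away from zero as $m\to\infty$. In addition, with probability tending to one, ETC commits to arm one, $\hat\Delta>0$ and $\hat S\le2S$.

On the intersection of all these events, $0<\hat\Delta\le\Delta-\sigma_2/\sqrt m$, $S\le\hat S\le2S$ and $\hat\sigma_k^2\ge\sigma_k^2$. Hence
\[
\frac{b_k^*}{b_k}\ge\frac1{\sqrt2}\exp\Big(\frac{2\Delta\sigma_2\sqrt m-\sigma_2^2}{2S}\Big).
\]
The intersection has probability bounded away from zero. So $\E[b_k^*/b_k]\ge1+e^{c\sqrt m}$ for some $c>0$ and all large $m$. By \eqref{eq:residual}, $\E[\tilde\mu_k]-\mu_k=|b_k|\,(\E[b_k^*/b_k]-1)$, which proves the claim.
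\end{proof}

\end{document}
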